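# Bias Limits of the Diffusion Gauss-Newton Strategy under Arbitrary Combination Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diffusion Gauss-Newton (GN) method, each of $N$ nodes averages its neighbors' estimates of an $M$-dimensional parameter and then takes a GN step built from the measurements in its neighborhood. The existing convergence analysis assumes that all neighborhoods share the global minimizer. We determine when adaptive combination weights can replace this assumption. We consider affine residuals, one scalar measurement per node, and connected networks in which every neighborhood determines the parameter. The nonnegative weights and the non-summable step sizes may be chosen with full knowledge of the data. The worst-case relative excess cost is finite if and only if every $M$ nodes lie in a common closed neighborhood. It is zero if and only if the closed neighborhoods form a weighted $M$-design. For $M\ge3$, this happens only if some node is adjacent to all others or the network is a complete graph minus a perfect matching. For $M\ge3$ and neighborhoods of size at most $n\le N/(8M^2)$, the worst-case relative excess cost is at least $N^{M-1}/(256M^4n^M)$. For fixed $M$, this bound is tight up to a factor $O(\log N)$ once $n^M/N^{M-1}\ge200M\ln N$.

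## I. Introduction

The Gauss-Newton method is a standard tool for least squares problems in networks, such as localization and power system state estimation. Its step inverts a matrix that depends on all the measurements. Li and Scaglione [2] approximate this matrix by gossip. The diffusion GN strategy of Wu, Xiong and Tan [1] is cheaper: each node inverts the matrix of its own neighborhood, and estimates spread by weighted averaging. The sufficient conditions for convergence in [1] include that any two nodes have a common neighbor. The analysis also takes the GN direction of every neighborhood to vanish at the global minimizer (Assumption 2(1) and Appendix A of [1]). This holds for noiseless data but generally fails under noise. The authors close by proposing adaptive weights as a remedy for double counting of measurements.

Adaptive weights are well studied for diffusion least mean squares [3], and the limit of a diffusion scheme is known to depend on the Perron vector of its weights [4]. There is also reason to hope that they can remove the bias of diffusion GN. Jacobi's theorem expresses the least squares solution as a determinant-weighted average of the solutions of all $M$-row subsystems [5], [6]. The same is true for all subsets of any fixed larger size [7], [8], and Dereziński and Mahoney [9] obtain an analogous identity for randomly subsampled Newton steps. Other weightings of subset solutions are compared in [10]. These results use all subsets or random ones, whereas a network supplies only $N$ fixed, overlapping subsets. The known limitations of averaging concern disjoint samples [11], [12] or a spectral filter shared by all clients [13]. To our knowledge, none gives a condition on the overlap pattern that is necessary for every choice of weights.

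The purpose of this work is to find such conditions. For affine scalar residuals, under Assumption 1 below, we prove three results.

1. Bounded relative bias is possible exactly when every $M$ nodes lie in a common neighborhood (Theorem 1). The common-neighbor condition of [1] is thus the right one for $M=2$.
2. Zero bias is possible exactly when the neighborhoods form a weighted $M$-design (Theorem 2). This is a converse to Jacobi's theorem for networks: if some weighting is exact on every instance, then a determinantal weighting is. For $M\ge3$ only two types of network qualify.
3. For $M\ge3$ and neighborhood size $n\le N/(8M^2)$, the bias is at least of order $N^{M-1}/n^M$ (Theorem 3). For fixed $M$, random networks attain this order up to a logarithm, once $n$ exceeds the covering threshold by a logarithmic margin. At fixed density, Paley-type networks attain it up to a constant.

The sufficiency of designs follows directly from the Cauchy–Binet argument behind Jacobi's theorem. The main contributions are the converses and the lower bound. These also apply to any class of nonlinear problems that contains the affine ones.

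**Notation:** The $j$th coordinate of $x\in\mathbb R^M$ is $x[j]$, and $e_j$ is a coordinate vector. Superscript $i$ denotes time. The indicator vector of a node set $B$ is $1_B$, and $\mathbf 1$ is the all-ones vector. For vectors or matrices $z_l$ indexed by nodes, $z(B)=\sum_{l\in B}z_l$.

## II. Description of the Diffusion Gauss-Newton Solution

### A. Centralized solution

Each node $l\in\mathcal N=\{1,\dots,N\}$ holds a residual $f_l(x)=a_l^Tx-y_l$ with $a_l\in\mathbb R^M$. Let $A$ be the matrix with rows $a_l^T$. The network seeks the minimizer $x^*$ of

$$L(x)=\sum_{l\in\mathcal N}f_l(x)^2=L(x^*)+\|A(x-x^*)\|^2 .$$

A fusion center finds $x^*$ with one full GN step.

### B. Diffusion Gauss-Newton

Let $\mathcal G$ be an undirected graph on $\mathcal N$. The neighborhood $\mathcal N_k$ consists of $k$ and the nodes adjacent to it, and $n_k=|\mathcal N_k|$. A node with $\mathcal N_k=\mathcal N$ is a *hub*. Put $Q_k=\sum_{l\in\mathcal N_k}a_la_l^T$. For affine residuals, the iteration of [1] is

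$$\mathcal X_k^i=\sum_{l\in\mathcal N_k}c_{kl}^i\,x_l^i,\qquad x_k^{i+1}=\mathcal X_k^i+\alpha^i\,h_k(\mathcal X^i),\tag{1}$$

where

$$h_k(\mathcal X)=-Q_k^{-1}\sum_{l\in\mathcal N_k}a_l\,f_l(\mathcal X_l).\tag{2}$$

A *strategy* is a choice of initial estimates, weights and step sizes such that

$$c_{kl}^i\ge0,\qquad\sum_{l\in\mathcal N_k}c_{kl}^i=1,\qquad\alpha^i\in(0,1],\qquad\sum_i\alpha^i=\infty .$$

It may depend on all the data, including $x^*$. The last condition prevents a strategy from starting at $x^*$ and stalling there. The method of [1] is the case of constant weights and a constant step size.

## III. Bias Analysis

### A. Assumptions and data model

**Assumption 1.**

(1) $\mathcal G$ is connected, $N>M$, and $n_k\ge M$ for all $k$.

(2) Every $Q_k$ is nonsingular.

Part (1) holds throughout, and data satisfying part (2) are called an *instance*. Part (2) is what (2) needs in order to be defined. We use it in place of the per-node nonsingularity in Assumption 2(2) of [1], which a scalar residual can satisfy only when $M=1$.

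Let $\hat x_k$ minimize $\sum_{l\in\mathcal N_k}f_l^2$, and let $\mathcal H$ be the convex hull of $\hat x_1,\dots,\hat x_N$. The best steady-state cost of an instance is

$$L_\infty=\inf_{\text{strategies}}\ \limsup_{i\to\infty}\ \max_kL(x_k^i).$$

The *bias* $\beta_M(\mathcal G)$ is the smallest $\beta\ge0$ such that $L_\infty\le(1+\beta)L(x^*)$ for every instance. It is $\infty$ if there is no such $\beta$.

For node weights $\omega\ge0$ and a set $S$ of $M$ nodes, define

$$\lambda_S(\omega)=\sum_{k:\,S\subseteq\mathcal N_k}\omega_k,\qquad\varepsilon_M(\mathcal G)=\min_{\omega\ge0}\ \max_{|S|=M}|\lambda_S(\omega)-1|.$$

This is a linear program with value in $[0,1]$. When $\varepsilon_M(\mathcal G)=0$, we say that the neighborhoods form a *weighted $M$-design*.

### B. Reachable limits

The first lemma gives an obstruction that applies to all strategies, whether or not they reach consensus.

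**Lemma 1.** Let $\mathcal D\subset\mathbb R^M$ be compact and convex. Suppose that some vector $u$ satisfies $u^Th_k(\mathcal X)>0$ for all $k$ and all $\mathcal X\in\mathcal D^N$. Then $L_\infty\ge\inf_{x\notin\mathcal D}L(x)$. In particular, $L_\infty>L(x^*)$ whenever $x^*\notin\mathcal H$.

**Lemma 2.** Let $\pi$ be a probability vector that is strictly positive or concentrated at a hub. There are constant weights, depending only on $\pi$ and $\mathcal G$, for which (1) with $\alpha^i=1/(i+1)$ converges at every node to $\sum_k\pi_k\hat x_k$ from any initial estimates. Consequently $L_\infty\le\min_{x\in\mathcal H}L(x)$.

*Proof:* See Appendix A for both lemmas.

**Example 1.** Take the complete graph on seven nodes and delete the edges $12,23,34,45,67$. Let $M=1$, $a_l=1$ and $y=(1,0,-1,0,1,0,0)$. Every neighborhood has five or six nodes and $y(\mathcal N_k)=1$. Hence $\hat x_k\ge1/6$ for all $k$, while $x^*=1/7$, and no strategy converges to $x^*$.

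Here any two nodes have a common neighbor, and the symmetric difference of $\mathcal N_k$ and $\mathcal N_l$ has size at most $\frac45n_l$. After a small perturbation of the $a_l$, the overlap conditions in Lemma 3 and Corollary 1 of [1] therefore hold. They cannot replace the assumption of a shared minimizer.

### C. Boundedness of the bias

We next give an upper bound from determinantal weights and a constraint that every network of finite bias must satisfy.

**Lemma 3.** Suppose that $\omega\ge0$ and $|\lambda_S(\omega)-1|\le\epsilon<1$ for all $M$-sets $S$. Let $\pi_k$ be proportional to $\omega_k\det Q_k$, and put $\bar x=\sum_k\pi_k\hat x_k$. Then $L(\bar x)\le L(x^*)/(1-\epsilon^2)$.

*Proof:* See Appendix B.

**Lemma 4.** Suppose that $\beta_M(\mathcal G)=\epsilon^2/(1-\epsilon^2)$ with $\epsilon\in[0,1)$. Let $T$ and $V\neq\emptyset$ be disjoint node sets such that $|T|=M-1$ and $|\mathcal N_k\setminus V|\ge M-1$ for all $k$. Then there is $w\ge0$, with $w_k=0$ unless $T\subseteq\mathcal N_k$, such that

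$$\Big|\sum_{k:\,m\in\mathcal N_k}w_k-1\Big|\le\epsilon\qquad\text{for all }m\in V.\tag{3}$$

*Proof:* See Appendix C.

**Theorem 1.** Under Assumption 1, $\beta_M(\mathcal G)$ is finite if and only if every set of $M$ nodes lies in some neighborhood. In that case

$$\beta_M(\mathcal G)\le\frac{\varepsilon_M(\mathcal G)^2}{1-\varepsilon_M(\mathcal G)^2},\tag{4}$$

with equality when $M=1$.

*Proof:* If every $M$-set lies in a neighborhood, a small constant $\omega$ shows that $\varepsilon_M<1$. Lemmas 2 and 3 then give (4).

Conversely, suppose that the bias is finite, and write a given $M$-set as $T\cup\{m\}$. Lemma 4 applies with $V=\{m\}$ because $n_k\ge M$. Since $\epsilon<1$, the sum in (3) is positive, so some neighborhood contains $T\cup\{m\}$.

For $M=1$, Lemma 4 with $T=\emptyset$ and $V=\mathcal N$ gives $\varepsilon_1\le\epsilon$, which is the reverse of (4). ∎

### D. Necessary and sufficient conditions for zero bias

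For the induction it is convenient to leave the setting of graphs. Consider an indexed family of subsets $B_k$ of a set $V$, with $|V|>M$ and $|B_k|\ge M$. Given data on $V$, let $x_B$ be the least squares solution of the rows in $B$. The family is *$M$-exact* if $x_V$ lies in the convex hull of the $x_{B_k}$ for all data in dimension $M$ for which these solutions are unique. Its *derived family* at $l\in V$ consists of the sets $B_k\setminus\{l\}$ with $l\in B_k$, on the ground set $V\setminus\{l\}$.

**Lemma 5.** If a family is $1$-exact, then $\mathbf 1$ is a nonnegative combination of the vectors $1_{B_k}$. If it is $M$-exact with $M\ge2$, then every derived family is $(M-1)$-exact.

**Lemma 6.** Suppose that a family is $M$-exact with $M\ge2$, and that no member equals $V$. Then it has at least $|V|$ members. If $M=2$, the vectors $1_{B_k}$ span $\mathbb R^V$, and for each $l$ there are $d_l>0$ and $w^{(l)}\ge0$ such that

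$$\sum_kw^{(l)}_k1_{B_k}=\mathbf 1+d_le_l,\qquad w^{(l)}_k=0\ \text{ unless }l\in B_k.\tag{5}$$

*Proof:* See Appendix D for both lemmas.

Lemma 6 is an analogue of Fisher's inequality, and its last step follows Bose's proof [14]. The weights in (5) may differ from node to node. The next lemma rules this out for neighborhoods. From any disagreement, its proof builds a Simpson-type reversal: a line fit whose slope is positive on every neighborhood and negative overall.

**Lemma 7.** Suppose that $\mathcal G$ has no hub and its neighborhoods are $2$-exact. Then there is a strictly positive $\omega$ with $\lambda_S(\omega)=1$ for all pairs $S$.

*Proof:* See Appendix E.

**Theorem 2.** Under Assumption 1, the following are equivalent:

(i) $\beta_M(\mathcal G)=0$;

(ii) $x^*\in\mathcal H$ for every instance;

(iii) the neighborhoods form a weighted $M$-design.

Moreover:

(a) For $M\ge3$, these conditions hold if and only if $\mathcal G$ has a hub or is a complete graph minus a perfect matching.

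(b) For $M=2$ and $\mathcal G$ regular but not complete, they hold if and only if $|\mathcal N_k\cap\mathcal N_l|$ is the same for all $k\neq l$.

(c) If $M\ge2$ and they hold, then on each instance every node converges to $x^*$ from any initial estimates, using $\alpha^i=1/(i+1)$ and constant weights that depend only on $A$ and $\mathcal G$.

*Proof:* Lemma 1 shows that (i) implies (ii), and Theorem 1 shows that (iii) implies (i).

Assume (ii). For $M=1$, Lemma 5 gives (iii). If $k$ is a hub, then $\omega=e_k$ gives (iii). If there is no hub and $M=2$, Lemma 7 gives (iii).

Now suppose that there is no hub and $M\ge3$. The derived family at any node $l$ is $(M-1)$-exact by Lemma 5. It has $n_l$ members, none of which equals $\mathcal N\setminus\{l\}$. Lemma 6 gives $n_l\ge N-1$, so every node has exactly one non-neighbor. Thus $\mathcal G$ is a complete graph minus a perfect matching. The neighborhoods of such a graph are all the sets of size $N-1$, so $\omega_k=1/(N-M)$ gives (iii). This proves the equivalence and (a).

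For (b), let $n_k=n<N$ for all $k$, and assume (iii). Summing $\lambda_{\{l,m\}}=1$ over $m\ne l$ gives $(n-1)\,\omega(\mathcal N_l)=N-1$ for every $l$. By Lemma 6 the vectors $1_{\mathcal N_l}$ form a basis, so this system has a unique solution, which is constant. Hence $|\mathcal N_l\cap\mathcal N_m|$ is constant. The converse follows by taking $\omega$ constant.

For (c), the $\omega$ found above is strictly positive or concentrated at a hub. Apply Lemma 3 with $\epsilon=0$, and then Lemma 2. ∎

The dimension changes the answer sharply. For $M=1$, every regular network has zero bias. For $M=2$, part (b) selects the strongly regular graphs in which non-adjacent pairs have two more common adjacent nodes than adjacent pairs. These include the collinearity graphs of generalized quadrangles of order $(q,q)$, which exist for every prime power $q$ [15]. They have $N=(q+1)(q^2+1)$ and $n_k=q^2+q+1\approx N^{2/3}$. For $M\ge3$, zero bias requires a neighborhood of size at least $N-1$. As a small example, the five-cycle has zero bias for $M=1$, finite positive bias for $M=2$, and infinite bias for $M=3$.

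### E. Bias versus neighborhood size

For $M\ge3$ we now quantify the failure of exactness. The lower bound combines Lemma 4 with the trace argument for the rank of a perturbed identity matrix [16].

**Theorem 3.** Let $M\ge3$, let $n$ be an integer with $M\le n\le N/(8M^2)$, and put $\Lambda=n^M/N^{M-1}$.

(a) Every network that satisfies Assumption 1(1) and $\max_kn_k\le n$ has

$$\beta_M(\mathcal G)\ge\frac1{256\,M^4\,\Lambda}.$$

If $\Lambda<1$, then $\beta_M(\mathcal G)=\infty$.

(b) If $\Lambda\ge200M\ln N$, some such network has $\beta_M(\mathcal G)\le200M(\ln N)/\Lambda$.

(c) Fix $M$ and an integer $r>8M^2$. For all large primes $N\equiv1\pmod{2r}$ and $n=1+(N-1)/r$, some such network has $\beta_M(\mathcal G)=O(1/\Lambda)$, with a constant depending only on $M$ and $r$.

*Proof of (a):* The neighborhoods contain at most $N\binom nM\le\Lambda\binom NM$ sets of size $M$. If $\Lambda<1$, Theorem 1 therefore gives infinite bias. So assume that $\Lambda\ge1$ and $\beta_M=\epsilon^2/(1-\epsilon^2)$. We may also assume $\epsilon\le1/2$, since otherwise the claim is immediate.

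By averaging, some set $T_0$ of $M-2$ nodes lies in exactly $b$ neighborhoods, where

$$b\le N(n/N)^{M-2}\le n.$$

Mark $M$ nodes in each neighborhood, and form an auxiliary graph by joining the nodes marked in the same neighborhood. Its average degree is at most $M(M-1)$. By Turán's theorem it has an independent set of size at least $N/M^2$. Remove $T_0$ from this set and call the result $V$. Then $|\mathcal N_k\setminus V|\ge M-1$ for all $k$. Since $N\ge8M^3$,

$$v:=|V|\ge N/(2M^2)\ge4n.$$

For each $l\in V$, apply Lemma 4 to $T_0\cup\{l\}$ and $V\setminus\{l\}$, obtaining weights $w^{(l)}$. Define the $v\times v$ matrix

$$P_{lm}=\sum_{k:\,m\in\mathcal N_k}w_k^{(l)},\qquad l,m\in V.$$

Its rows are combinations of the $b$ vectors $1_{\mathcal N_k\cap V}$ with $T_0\subseteq\mathcal N_k$, so its rank is at most $b$. Its off-diagonal entries are within $\epsilon$ of $1$. Also $P_{ll}=\sum_kw_k^{(l)}$, which gives

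$$(n-1)P_{ll}\ge\sum_{m\ne l}P_{lm}\ge(v-1)/2.$$

Hence $P_{ll}\ge v/(2n)$ and $P_{ll}-1\ge v/(4n)$. In particular $b\ge1$.

Divide each row of $P-\mathbf 1\mathbf 1^T$ by its diagonal entry. The resulting matrix $E$ has unit diagonal and off-diagonal entries of size at most $4n\epsilon/v$. Its rank is at most $b+1\le\min\{2b,v/2\}$. The inequality $(\operatorname{tr}E)^2\le\operatorname{rank}(E)\,\|E\|_F^2$ now gives

$$v^2\le(b+1)(v+16n^2\epsilon^2)\le v^2/2+32\,b\,n^2\epsilon^2.$$

Therefore

$$\beta_M\ge\epsilon^2\ge\frac{v^2}{64\,b\,n^2}\ge\frac{N^{M-1}}{256\,M^4\,n^M}.\qquad∎$$

*Proof of (b) and (c):* See Appendix F.

## IV. Conclusions

For affine scalar residuals under Assumption 1, we have determined which networks allow diffusion GN to have bounded bias and which allow zero bias, under the best adaptive weights. In dimension three or more, a bounded bias already needs a neighborhood of size $N^{1-1/M}$. Zero bias needs a hub or a complete graph minus a perfect matching. Extending the convergence guarantee of [1] to arbitrary noisy data on other networks thus requires changing the update, for example by exchanging normal equations as in [2].

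Three limitations remain. Our upper bounds are proved only for affine residuals. Theorem 3 leaves a logarithmic gap for sparse networks. Finally, the instances in Lemma 4 have rows of very different scales, so smaller bounds may hold for well-conditioned data.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* By compactness, $u^Th_k\ge c$ on $\mathcal D^N$ for some $c>0$ and all $k$. Suppose that, under some strategy, all estimates lie in $\mathcal D$ from some time on. Then so do the $\mathcal X_k^i$, and (1) gives

$$\min_ku^Tx_k^{i+1}\ge\min_ku^Tx_k^i+c\,\alpha^i.$$

This is impossible because $\mathcal D$ is bounded and $\sum\alpha^i=\infty$. So some estimate lies outside $\mathcal D$ at infinitely many times, which proves the first claim.

If $x^*\notin\mathcal H$, choose $u$ with $u^T(\hat x_k-x^*)>0$ for all $k$. Since $h_k(x^*,\dots,x^*)=\hat x_k-x^*$, the hypothesis holds on a small ball around $x^*$. ∎

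*Lemma 2.* For positive $\pi$, use the Metropolis weights $c_{kl}=N^{-1}\min\{1,\pi_l/\pi_k\}$ for $l\in\mathcal N_k\setminus\{k\}$, and put the remaining mass on $c_{kk}$. For a hub, let every node give it weight one. In both cases the matrix $C=(c_{kl})$ satisfies $\pi^TC=\pi^T$, and its powers converge to $\mathbf 1\pi^T$.

Put $\bar x=\sum_k\pi_k\hat x_k$, $m^i=\sum_k\pi_kx_k^i$ and $\tilde x_k^i=x_k^i-m^i$. By (2), $h_k(\mathcal X^i)=\hat x_k-m^i+O(\|\tilde x^i\|)$. Hence

$$\tilde x^{i+1}=(C\otimes I_M)\tilde x^i+O\big(\alpha^i(1+\|\tilde x^i\|)\big),$$

$$m^{i+1}-\bar x=(1-\alpha^i)(m^i-\bar x)+O(\alpha^i\|\tilde x^i\|).$$

On the invariant subspace $\sum_k\pi_k\tilde x_k=0$, the matrix $C\otimes I_M$ has spectral radius below one. It is therefore a strict contraction there in a suitable norm. Since $\alpha^i\to0$, the first recursion gives $\tilde x^i\to0$. Since $\sum\alpha^i=\infty$, the second then gives $m^i\to\bar x$. The points $\bar x$ with $\pi>0$ are dense in $\mathcal H$, which proves the last claim. ∎

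## Appendix B: Proof of Lemma 3

An affine change of variables transforms all solutions in the same way and multiplies all $\det Q_k$ by a common factor. We may therefore assume that $A^TA=I$, $x^*=0$, and $\bar x$ is a multiple of $e_1$. Then $A^Ty=0$ and $L(x^*)=\|y\|^2$.

Let $\tilde A$ be $A$ with its first column replaced by $y$. Let $p_S$ and $\tilde p_S$ be the minors of $A$ and $\tilde A$ on an $M$-set $S$ of rows. Cramer's rule and the Cauchy–Binet formula give

$$\det Q_k=\sum_{S\subseteq\mathcal N_k}p_S^2,\qquad\hat x_k[1]\det Q_k=\sum_{S\subseteq\mathcal N_k}p_S\tilde p_S.$$

Over all $S$, the same formula gives

$$\sum_Sp_S^2=1,\qquad\sum_Sp_S\tilde p_S=0,\qquad\sum_S\tilde p_S^2=\|y\|^2.$$

With $\mu=\sum_S\lambda_Sp_S^2>0$, it follows that

$$\bar x[1]=\mu^{-1}\sum_S\lambda_Sp_S\tilde p_S=\mu^{-1}\sum_S(\lambda_S-\mu)p_S\tilde p_S.$$

We have $\sum_S(\lambda_S-\mu)^2p_S^2\le\epsilon^2-(\mu-1)^2$, which is the Bhatia–Davis variance bound [17]. By Cauchy–Schwarz,

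$$\frac{L(\bar x)}{L(x^*)}\le1+\frac{\epsilon^2-(\mu-1)^2}{\mu^2}=\frac2\mu-\frac{1-\epsilon^2}{\mu^2}\le\frac1{1-\epsilon^2}$$

when $y\neq0$. If $y=0$, then $\bar x=0$ and the claim is trivial. ∎

## Appendix C: Proof of Lemma 4

Suppose that no such $w$ exists. The closed cone generated by the vectors $1_{\mathcal N_k\cap V}$ with $T\subseteq\mathcal N_k$ then misses the cube $\mathbf 1+[-\epsilon,\epsilon]^V$. Strict separation gives a vector $z$ supported in $V$ such that

$$\sum_l|z_l|=1,\qquad\theta:=-z(V)>\epsilon,\qquad z(\mathcal N_k)\ge0\ \text{ whenever }T\subseteq\mathcal N_k.\tag{6}$$

*Step 1: The instance.* Write $T=\{t_1,\dots,t_{M-1}\}$. Let $U$ be the support of $z$, and let $W=\mathcal N\setminus(T\cup U)$. For parameters $R,\delta>0$, define

$$\begin{aligned}
f_{t_j}(x)&=x[j],&&j<M,\\
f_l(x)&=\sqrt{|z_l|}\,\big(x[M]-\operatorname{sgn}z_l\big),&&l\in U,\\
f_l(x)&=\delta\Big(\sum_{j=1}^Ml^{\,j-1}x[j]-R\,l^M\Big),&&l\in W.
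\end{aligned}$$

Fix $\rho\in(0,\theta)$, and let $\mathcal D$ be the closed ball of radius $\rho$ centered at $-\theta e_M$.

*Step 2: The directions as $\delta\to0$.* Fix a node $k$. Let $J$ be the set of coordinates that occur in no residual $f_l$ with $l\in\mathcal N_k\setminus W$. If $\mathcal N_k$ meets $U$, then $|J|=M-1-|\mathcal N_k\cap T|$. Otherwise $|J|=M-|\mathcal N_k\cap T|$. The hypothesis $|\mathcal N_k\setminus V|\ge M-1$ in the first case, and $n_k\ge M$ in the second, give $|J|\le|\mathcal N_k\cap W|$.

We use the classical fact that $\det(s_p^{\,\nu_q})_{p,q}>0$ whenever $0<s_1<s_2<\cdots$ and $\nu_1<\nu_2<\cdots$ [18]. It shows that the matrix

$$\Gamma=(l^{\,j-1})_{l\in\mathcal N_k\cap W,\ j\in J}$$

has full column rank.

In the normal equations defining $h_k$, divide the rows indexed by $J$ by $\delta^2$. The resulting system is continuous in $\delta$. At $\delta=0$ it is block triangular, and its diagonal blocks are a positive diagonal matrix and $\Gamma^T\Gamma$. So $Q_k$ is nonsingular for small $\delta>0$. Moreover, for fixed $R$, $h_k$ converges uniformly on $\mathcal D^N$ to the following limit $h^0$:

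$$\begin{aligned}
h^0[j]&=-\mathcal X_{t_j}[j],&&j\notin J,\ j<M,\\
h^0[M]&=\frac{\sum_{l\in\mathcal N_k\cap U}\big(z_l-|z_l|\,\mathcal X_l[M]\big)}{\sum_{l\in\mathcal N_k\cap U}|z_l|},&&\text{if }M\notin J,\\
h^0[j]&=R\,\xi[j]+O(1),&&j\in J.
\end{aligned}$$

Here $\xi=(\Gamma^T\Gamma)^{-1}\Gamma^T(l^M)_{l\in\mathcal N_k\cap W}$, and the $O(1)$ term is bounded on $\mathcal D^N$ independently of $R$.

Suppose that $J\neq\emptyset$, and let $\tilde\Gamma$ be $\Gamma$ with its last column replaced by $(l^M)$. Cramer's rule gives $\xi[\max J]=\det(\Gamma^T\tilde\Gamma)/\det(\Gamma^T\Gamma)$. All maximal minors of $\Gamma$ and $\tilde\Gamma$ are positive, so $\xi[\max J]>0$ by Cauchy–Binet.

*Step 3: A common drift.* Let $u=(\tau^{M-1},\dots,\tau,1)^T$. Choose $\tau>0$ so small that $\sum_{j<M}u[j]<\theta-\rho$, and that $\sum_{j\in J}u[j]\xi[j]>0$ for every node with $J\ne\emptyset$. For large $R$, all such nodes have $u^Th^0>0$ on $\mathcal D^N$.

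If $J=\emptyset$, then $T\subseteq\mathcal N_k$, so $z(\mathcal N_k)\ge0$ by (6). On $\mathcal D^N$ we then have $h^0[M]\ge\theta-\rho$ and $|h^0[j]|\le1$ for $j<M$. Again $u^Th^0>0$.

With $\tau$ and $R$ fixed, the hypothesis of Lemma 1 therefore holds for all sufficiently small $\delta$.

*Step 4: The costs.* The rows in $T\cup U$ contribute exactly $\|x+\theta e_M\|^2+1-\theta^2$ to $L(x)$. Hence $L_\infty\ge\rho^2+1-\theta^2$ by Lemma 1, while

$$L(x^*)\le L(-\theta e_M)=1-\theta^2+O(\delta^2).$$

By hypothesis, $L_\infty\le L(x^*)/(1-\epsilon^2)$. Letting $\delta\to0$ and then $\rho\to\theta$ gives $1-\epsilon^2\le1-\theta^2$. This contradicts $\theta>\epsilon$. ∎

## Appendix D: Proofs of Lemmas 5 and 6

*Lemma 5.* If $\mathbf 1$ is not a nonnegative combination of the $1_{B_k}$, Farkas' lemma gives $y$ with $y(B_k)\ge0$ for all $k$ and $y(V)<0$. With all $a_l=1$, every $x_{B_k}$ is nonnegative and $x_V$ is negative. So the family is not $1$-exact.

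Now let $M\ge2$. Suppose that data $(a_m,y_m)_{m\ne l}$ in dimension $M-1$ violate exactness of the derived family at $l$. Small perturbations preserve the violation, so we may assume that any $M$ of the vectors $(a_m,y_m)\in\mathbb R^M$ are linearly independent. Define residuals in the unknown $(x,t)\in\mathbb R^{M-1}\times\mathbb R$ by

$$f_m'(x,t)=a_m^Tx-t\,y_m\quad(m\ne l),\qquad f_l'(x,t)=t-1.$$

A member not containing $l$ has the unique solution $0$.

Let $B$ be $V$ or a member containing $l$. For fixed $t$, the best $x$ is $t\,x_{B\setminus\{l\}}$. The remaining cost is $\sigma_Bt^2+(t-1)^2$, where $\sigma_B\ge0$ is the original minimum cost on $B\setminus\{l\}$. So the unique solution is

$$x'_B=t_B\,(x_{B\setminus\{l\}},1),\qquad t_B=(1+\sigma_B)^{-1}>0.$$

If $x'_V=\sum_k\pi_kx'_{B_k}$ with $\pi\geq0$, then dividing by $t_V$ writes $x_{V\setminus\{l\}}$ as a convex combination of the $x_{B_k\setminus\{l\}}$ with $l\in B_k$. This contradicts the choice of data, so the original family is not $M$-exact. ∎

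*Lemma 6.* Let $M=2$. Lemma 5 gives $w^{(l)}$ satisfying (5) with $1+d_l=\sum_kw_k^{(l)}$. Choose $k$ with $w_k^{(l)}>0$, and choose $m\notin B_k$. The members containing $m$ have total weight one, so $d_l\ge w_k^{(l)}>0$.

The matrix $\mathbf 1\mathbf 1^T+\operatorname{diag}(d_l)$ is therefore positive definite. Its rows lie in the span of the $1_{B_k}$, so these vectors span $\mathbb R^V$.

For $M\ge3$, choose a point $l$ outside some member. The derived family at $l$ is $(M-1)$-exact and has no member equal to $V\setminus\{l\}$. By induction it has at least $|V|-1$ members. The member that misses $l$ is one more. ∎

## Appendix E: Proof of Lemma 7

By Lemma 6, the $N$ vectors $1_{\mathcal N_k}$ form a basis of $\mathbb R^N$. A vector $\eta$ can thus be defined by prescribing all the sums $\eta(\mathcal N_k)$. Take $w^{(l)}$ and $d_l$ from (5).

*Step 1: A nonzero coefficient.* Put $g=(1+\sum_jd_j^{-1})^{-1}\sum_jd_j^{-1}w^{(j)}$. Then (5) gives

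$$\mathbf 1=\sum_kg_k1_{\mathcal N_k},\qquad d_je_j=\sum_k(w_k^{(j)}-g_k)1_{\mathcal N_k}.$$

Let $l\ne j$. The total weight of $w^{(l)}$ exceeds one, and its weight on neighborhoods containing $j$ is one. So some $k$ has $w_k^{(l)}>0$ and $j\notin\mathcal N_k$. For this $k$ we have $g_k>0=w_k^{(j)}$. This proves:

$(\ast)$ For $l\ne j$, the expansion of $e_j$ in the basis has a nonzero coefficient on some neighborhood that contains $l$ but not $j$.

We will show that $\Delta_k:=w_k^{(l)}-w_k^{(m)}$ vanishes whenever $l,m\in\mathcal N_k$. Suppose that this fails for some pair $l\ne m$.

*Step 2: Two test vectors.* For a small $\theta>0$, prescribe $\eta,\zeta\in\mathbb R^N$ as follows.

| $\mathcal N_k$ contains | $\eta(\mathcal N_k)$ | $\zeta(\mathcal N_k)$ |
|---|---|---|
| $l$ and $m$ | $\Delta_k$ | $\Delta_k+\theta$ |
| $l$ but not $m$ | $-\theta$ | free |
| $m$ but not $l$ | free | $\theta$ |
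| neither | $0$ | $1$ |

By $(\ast)$, the free entries can be chosen so that $\eta_l=0$ and $\zeta_m=0$. Then (5) gives

$$\eta(\mathcal N)=\sum_kw_k^{(l)}\eta(\mathcal N_k),\qquad\zeta(\mathcal N)=\sum_kw_k^{(m)}\zeta(\mathcal N_k),$$

and neither sum involves a free entry. For $B\subseteq\mathcal N$, define

$$Z(B)=1_B(m)\,\zeta(B)-1_B(l)\,\eta(B),$$

where $1_B(m)$ is $1$ if $m\in B$ and $0$ otherwise. Every neighborhood meeting $\{l,m\}$ has $Z(\mathcal N_k)=\theta>0$. On the other hand, for small $\theta$,

$$Z(\mathcal N)=-\sum_{k:\,l,m\in\mathcal N_k}\Delta_k^2+O(\theta)<0.$$

We can also arrange that $\eta_j\ne0$ for every $j\ne l$. Let $\mathcal E$ be the subspace defined by $\eta_l=0$ and by $\eta(\mathcal N_k)=0$ for the neighborhoods avoiding $\{l,m\}$. If $\eta_j$ vanished on all of $\mathcal E$, then $e_j$ would be a combination of $e_l$ and the indicators of those neighborhoods. Coordinate $l$ shows that the coefficient of $e_l$ is zero, and this contradicts $(\ast)$. So a small generic perturbation within $\mathcal E$ makes all these $\eta_j$ nonzero. It preserves the strict signs of $Z$ obtained above.

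*Step 3: A reversal of slopes.* For $\tau>0$, define the singular matrices

$$R_m=\begin{pmatrix}1&0\\\eta_m&0\end{pmatrix},\qquad R_l=\begin{pmatrix}0&1\\0&\zeta_l\end{pmatrix},\qquad R_j=\begin{pmatrix}\tau\eta_j^2&\tau\eta_j\zeta_j\\\eta_j&\zeta_j\end{pmatrix}\quad(j\ne l,m).$$

The second row of $R(B)$ is $(\eta(B),\zeta(B))$, so $\det R(B)\to Z(B)$ as $\tau\to0$. A neighborhood avoiding $\{l,m\}$ has $\eta(\mathcal N_k)=0$ and $\zeta(\mathcal N_k)=1$, and hence

$$\det R(\mathcal N_k)=\tau\sum_{j\in\mathcal N_k}\eta_j^2>0.$$

For small $\tau$ we therefore have

$$\det R(\mathcal N_k)>0\ \text{ for all }k,\qquad\det R(\mathcal N)<0.\tag{7}$$

Replace the first column of $R_l$ by a small positive multiple of its second column. This preserves (7). Every $R_j$ is now singular with a positive upper left entry, so it has the form

$$R_j=t_j\begin{pmatrix}1&s_j\\r_j&r_js_j\end{pmatrix},\qquad t_j>0.$$

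Consider the residuals $f_j(x)=\sqrt{t_j}\,(x[1]+s_jx[2]-r_j)$. If the $s_j$ were constant on a set $B$, then $\det R(B)$ would vanish. So by (7) these data form an instance. By Cramer's rule, the slope $x_B[2]$ has the sign of $\det R(B)$. Thus $\hat x_k[2]>0$ for all $k$ while $x^*[2]<0$, contradicting $2$-exactness.

*Step 4: The design.* We may now define $\omega_k$ as the common value of $w_k^{(l)}$ over $l\in\mathcal N_k$. Coordinate $m$ of (5) gives $\lambda_{\{l,m\}}(\omega)=1$. If some $\omega_k$ were zero, the $N$ independent vectors $\mathbf 1+d_le_l$ would lie in the span of $N-1$ indicators. Hence $\omega>0$. ∎

## Appendix F: Proof of Theorem 3(b) and (c)

*Part (b).* Include each edge independently with probability $p=(1-1/M)n/N$. For an $M$-set $S$, the number of nodes outside $S$ adjacent to all of $S$ is binomial with mean

$$\mu=(N-M)p^M\ge\Lambda/8\ge25M\ln N.$$

Put $\theta=(3M\ln N/\mu)^{1/2}$, so that $\theta^2\le3/25$. By Chernoff's bound, this number differs from $\mu$ by more than $\theta\mu$ with probability at most $2N^{-M}$. The probability that this happens for some $S$ is at most $2/M!\le1/3$.

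Each degree has mean at most $(1-1/M)n$, so it reaches $n$ with probability at most $e^{-n/(2M^2)}$. This is at most $N^{-2}$, because $n=\Lambda(N/n)^{M-1}\ge8M^2\Lambda$. Hence some graph avoids all these events.

That graph has $n_k\le n$ for all $k$. Every $M$-set has at least $(1-\theta)\mu\ge M$ common neighbors, so Assumption 1(1) holds. The nodes of $S$ themselves add at most $M\le\theta\mu$ to the number of neighborhoods containing $S$. Taking $\omega_k=1/\mu$ gives

$$\varepsilon_M^2\le4\theta^2\le96M(\ln N)/\Lambda<1/2,$$

and (4) proves the claim.

*Part (c).* We use the standard character sum count for Paley-type graphs [19]. Identify the nodes with $\mathbb F_N$, and join $k$ and $l$ when $k-l$ is a nonzero $r$th power. The graph is undirected because $N\equiv1\pmod{2r}$, and every $n_k$ equals $n$.

Let $\chi$ be a multiplicative character of order $r$. The number of nodes outside an $M$-set $S$ adjacent to all of $S$ is

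$$r^{-M}\sum_{k\notin S}\ \prod_{s\in S}\ \sum_{j=0}^{r-1}\chi^j(k-s).$$

Weil's bound [20, Theorem 5.41] states that $|\sum_{k\in\mathbb F_N}\chi(F(k))|\le(d-1)\sqrt N$ when $F$ is a monic polynomial with $d\geq1$ distinct roots that is not an $r$th power. Expand the product and apply this bound to each nonconstant term. It follows that every $M$-set lies in $N/r^M+O(M\sqrt N)$ neighborhoods.

For large $N$, Assumption 1(1) therefore holds. The choice $\omega_k=r^M/N$ gives $\varepsilon_M=O(Mr^M/\sqrt N)$, so (4) yields $\beta_M=O(M^2r^{2M}/N)$. Since $\Lambda\sim N/r^M$, this proves the claim. ∎
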